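\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{propn}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{The price of scalarization in quasiconvex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Scalarizing a quasiconvex vector optimization problem may
destroy its quasiconvexity. We determine how many oracle calls this
costs. For a fixed number $m$ of $1$-Lipschitz quasiconvex
objectives on the unit ball of $\RR^n$, with $\varepsilon$ small and
$n\geq\varepsilon^{-2}$, minimizing a positively weighted sum to
accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-(m+1)})$ calls.
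The same holds for every nondecreasing Lipschitz scalarization that
is strongly increasing on some cube, and for approximating the whole
efficient frontier. For convex piecewise linear scalarizations we
obtain the exact exponent from the faces of the level sets. The lower
bounds hold for randomized methods and for $C^\infty$ objectives with
nonvanishing gradients. In contrast, for any closed, convex and
pointed ordering cone with nonempty interior, a subgradient method
without scalarization reaches an $\varepsilon$-weakly efficient point
that dominates its starting point in $O(\varepsilon^{-2})$ calls.
\end{abstract}

\noindent{\bf Keywords:} Oracle complexity; Scalarization;
Subgradient method; Vector optimization; $K$--quasiconvexity.

\medskip

\noindent{\bf Mathematics Subject Classification (2020):} 90C26;
90C29; 90C60.

\section{Introduction}

Many decisions are judged by several criteria at once. The criteria
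form a function $F:\RR^n\to\RR^m$, and its values are compared by
means of a cone $K$. When the criteria are ratios, or describe the
preferences of economic agents, the natural hypothesis on $F$ is
quasiconvexity with respect to $K$.

The most common approach is to minimize $s\circ F$, where $s$ is a
weighted sum or another monotone function. However, sums do not
preserve quasiconvexity; see \cite{DK}. For this reason Bello Cruz,
Bento, Bouza Allende and Costa \cite{BBBC} studied a projected
gradient method that acts directly on $F$. They proved convergence to
a stationary point in the smooth case and asked for a subgradient
method, free of scalarizations, for the nondifferentiable
$K$--quasiconvex case. Related nonsmooth methods can be found in
\cite{BC} for $K$--convex functions and in \cite{CSFL,GP} for the
componentwise order. Behind this line of work lies a basic question.
Is the scalarized problem really harder than the vector problem, and
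if so, by how much?

For a single Lipschitz quasiconvex function in high dimension, the
optimal number of oracle calls is of order $\varepsilon^{-2}$; see
\cite{Kiwiel,NY,Nesterov}. For sums, incremental methods have been
analyzed under additional hypotheses, such as the existence of a
common minimizer \cite{HYY}, and exact optimization of sums of ratios
is NP-hard \cite{FJ}. General approximation schemes place a grid in
the space of values and solve one subproblem for each node; see
\cite{MS,PY}. Since neighboring subproblems almost coincide, one
might expect to save most of this work. We know of no earlier lower
bound that decides whether this is possible.

In the present paper we show that it is not. Let $K=\RR^m_+$, with
$m$ fixed, and consider $1$-Lipschitz quasiconvex objectives on the
unit ball. Let $s$ be a positively weighted sum or, more generally, a
nondecreasing Lipschitz function that is strongly increasing on some
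cube. For small $\varepsilon$, and for all $n$ above a constant
depending on $m$ and $s$, we prove that minimizing $s\circ F$ to
accuracy $\varepsilon$ requires at least a constant times
\[
\varepsilon^{-(m-1)}\min\{n,\varepsilon^{-2}\}
\]
calls. This is attained up to a factor $\log(1/\varepsilon)$, and up
to a constant when $n\geq\varepsilon^{-2}$. Thus a sum of two
quasiconvex functions already costs $\varepsilon^{-3}$ in high
dimension, and each further summand costs another factor
$1/\varepsilon$. We also find the exponent of every convex piecewise
linear scalarization with nonzero slopes, and we prove that a convex
scalarization costs $O(\varepsilon^{-2})$ in all dimensions only if
it is of Chebyshev type. These results are collected in Theorem
\ref{main}.

For comparison, we give a method of the kind requested in
\cite{BBBC}. Under the existence assumption of that paper, it
converges to a weakly efficient point for every continuous
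$K$--quasiconvex function. In the Lipschitz case its complexity is
$O(\varepsilon^{-2})$, uniformly in $m$, $n$ and $K$. Our algorithms
adapt classical ideas, and the main contribution is the lower bound.

The paper has the following structure. Section \ref{prelim} fixes the
notation and provides some tools. The algorithms and the upper bounds
are in Section \ref{alg}. Section \ref{compl} contains the lower
bound and the main theorem, and Section \ref{final} discusses what
remains open.

\section{Basic definitions and preliminary material}\label{prelim}

Let $K\subset\RR^m$ be a closed, convex and pointed cone, and fix
$\ee\in\operatorname{int}(K)$. We write $y\preceq y'$ if $y'-y\in K$,
and $y\prec y'$ if $y'-y\in\operatorname{int}(K)$. Let $K^\star$ be
the positive polar cone, and let $G$ be the set of extreme points of
its compact base $\{\omega\in K^\star:\langle\omega,\ee\rangle=1\}$.
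Put
\[
\varphi(y):=\max_{\omega\in G}\langle\omega,y\rangle,\qquad
\|y\|_\ee:=\max\{\varphi(y),\varphi(-y)\}.
\]
Then $y\preceq r\ee$ if and only if $\varphi(y)\leq r$, and
$y\prec0$ if and only if $\varphi(y)<0$. For $K=\RR^m_+$ we always
take $\ee=(1,\ldots,1)$, so that $G=\{e_1,\ldots,e_m\}$ and
$\|\cdot\|_\ee=\|\cdot\|_\infty$. The positive part $y_+$ and the
maximum $y\vee y'$ are taken componentwise. The norm $\|\cdot\|$ is
Euclidean, and $B(x,r)$ is a closed Euclidean ball.

Let $C\subset\RR^n$ be nonempty, closed and convex, with projection
$P_C$. A point $x^*\in C$ is \emph{weakly efficient} for
$F:\RR^n\to\RR^m$ if no $x\in C$ satisfies $F(x)\prec F(x^*)$. The
function $F$ is \emph{$K$--quasiconvex} if all the sets
$\{x:F(x)\preceq y\}$ are convex. By \cite[Theorem 3.1]{BBP}, this
holds if and only if $f_\omega:=\langle\omega,F(\cdot)\rangle$ is
quasiconvex for every $\omega\in G$.

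A \emph{quasi-subgradient} of a quasiconvex function $f$ at $u$ is a
unit vector $g$ such that $\langle g,x-u\rangle\leq0$ whenever
$f(x)<f(u)$. One exists by the separation theorem. If $f$ is
differentiable at $u$ and $\nabla f(u)\neq0$, the only one is
$\nabla f(u)/\|\nabla f(u)\|$. The next estimate is classical; see
\cite{Kiwiel,Nesterov}.

\begin{lem}\label{step}
Let $g$ be a quasi-subgradient of $f$ at $u$. Let $\bar x\in C$ and
$r\geq0$ be such that $f<f(u)$ on $B(\bar x,r)$. Then, for $t>0$,
\[
\|P_C(u-tg)-\bar x\|^2\leq\|u-\bar x\|^2-2rt+t^2.
\]
\end{lem}
\begin{proof}
Taking $x=\bar x+rg$ in the definition gives
$\langle g,u-\bar x\rangle\geq r$. Now use that $P_C$ is nonexpansive
and expand the square.
\end{proof}

In all statements on complexity, $C=B(0,1)$ and $F$ belongs to the
class $\mathcal F_n$ of $K$--quasiconvex functions on $\RR^n$ with
$\|F(x)-F(x')\|_\ee\leq\|x-x'\|$. One \emph{call} of the oracle at
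$x\in\RR^n$ returns $F(x)$ and then, for an $\omega\in G$ chosen by
the method, a quasi-subgradient of $f_\omega$ at $x$. As in
\cite{NY}, only calls are counted.

\begin{dfn}
A scalarization is a function $s:\RR^m\to\RR$ that is nondecreasing
for $\preceq$ and $1$-Lipschitz for $\|\cdot\|_\ee$. Its complexity
$Q_s(n,\varepsilon)$ is the least $Q$ with the following property:
some randomized method, making at most $Q$ calls, returns with
probability at least $1/2$ a point $x\in C$ such that
\[
s(F(x))\leq\min_C s\circ F+\varepsilon,
\]
for every $F\in\mathcal F_n$ and every oracle for $F$.
\end{dfn}

The constant $1$ in this definition is only a normalization. We close
the section with two tools for the lower bound. The first is the
existence of quasi-helices, due to Kahane \cite{Kahane}; see also
\cite{Assouad}. A proof is included for completeness.

\begin{lem}\label{helix}
For each $\lambda>1$ there are an integer $\nu$ and a map
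$H:\RR\to\RR^\nu$ such that $H(0)=0$ and
\[
(1-1/\lambda)|t-l|\leq\|H(t)-H(l)\|^2\leq|t-l|
\qquad\mbox{for all }t,l\in\RR.
\]
\end{lem}
\begin{proof}
For $h>0$ and an orthonormal basis $v_0,\ldots,v_{p-1}$ of
$\mathbb C^p$, set
\[
H(t):=\sqrt h\sum_{j\in\mathbb Z}e^{-jh/2}
\big(\exp(\mathrm i e^{jh}t)-1\big)v_{j\bmod p}.
\]
Let $\delta=|t-l|>0$. The $j$th term of $H(t)-H(l)$ has norm
$\sqrt{h\delta}\,\gamma(jh+\log\delta)$, where
\[
\gamma(a):=e^{-a/2}|\exp(\mathrm i e^a)-1|\leq2e^{-|a|/2}.
\]
The function $\gamma$ is continuous and decays exponentially. Hence,
as $h\to0$, the Riemann sums $h\sum_j\gamma(jh+\log\delta)^2$ tend to
$\int\gamma^2>0$, uniformly in $\delta$. The $p$ terms with
$-ph/2\leq jh+\log\delta<ph/2$ are mutually orthogonal. The norms of
the other terms add up to at most $c_he^{-ph/4}\sqrt\delta$, where
$c_h$ depends only on $h$. Choosing first $h$ small and then $p$
large, we make $\|H(t)-H(l)\|^2/\delta$ uniformly as close to
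$\int\gamma^2$ as we wish. It remains to multiply $H$ by a constant.
\end{proof}

The second tool is a smooth maximum that preserves quasiconvexity. A
\emph{piece} is a pair $(b,\theta)$, where $b:\RR^n\to\RR$ is affine
and $\theta:\RR\to\RR$ is $C^\infty$ with $\theta'\geq1$. Its
\emph{value} at $x$ is $\theta^{-1}(b(x))$. Fix a convex $C^\infty$
function $\psi$ that vanishes on $(-\infty,-1]$, is positive
elsewhere, and has $\psi(0)=1$.

\begin{lem}\label{smooth}
Consider a nonempty finite family of pieces, let $f^0(x)$ be their
largest value at $x$, and let $\mu>0$. The equation
\[
\Psi(x,r):=\sum_{(b,\theta)}\psi\Big(\frac{b(x)-\theta(r)}{\mu}\Big)=1
\]
has a unique solution $r=f(x)$, called the smooth maximum. Moreover:
\begin{itemize}
\item[i)] $f$ is $C^\infty$ and quasiconvex, and
$f^0\leq f\leq f^0+\mu$;
\item[ii)] $\nabla f(x)$ is a convex combination of the vectors
$\nabla b$, multiplied by a number in $(0,1]$;
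\item[iii)] call a piece visible at $x$ if its value at $x$ is at
least $f^0(x)-\mu$. Deleting any pieces that are not visible at $x$
does not change $f$ in a neighborhood of $x$.
\end{itemize}
\end{lem}
\begin{proof}
The function $\Psi$ is nonincreasing in $r$, with negative derivative
wherever it is positive. Also $\Psi(x,f^0(x))\geq1$ and, since
$\theta'\geq1$, $\Psi(x,f^0(x)+\mu)=0$. This gives existence,
uniqueness and the bounds in (i). The set
$\{f\leq r\}=\{\Psi(\cdot,r)\leq1\}$ is convex. By the implicit
function theorem, $f$ is smooth and
$\nabla f=\sum\psi'\nabla b\big/\sum\psi'\theta'$, which gives (ii).
Finally, a piece that is not visible at $x$ is not visible at nearby
points $x'$. It does not affect $f^0(x')$, and its term in
$\Psi(x',r)$ vanishes for $r\geq f^0(x')$. This proves (iii).
\end{proof}

\section{Subgradient algorithms}\label{alg}

We begin with a method that uses only comparisons and
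quasi-subgradients. It keeps a record $x^k$ and a trial point $u^k$.
As in Polyak's switching scheme \cite{Polyak}, each step works on one
requirement that the trial point violates. Fix stepsizes $t_k>0$.

\medskip

\noindent{\bf Initialization:} Take $x^0=u^0\in C$.

\smallskip

\noindent{\bf Iterative step:} Choose $\omega\in G$ with
$f_\omega(u^k)\geq f_\omega(x^k)$, and a quasi-subgradient $g^k$ of
$f_\omega$ at $u^k$. Set $u^{k+1}=P_C(u^k-t_kg^k)$. If
$F(u^{k+1})\prec F(x^k)$, set $x^{k+1}=u^{k+1}$. Otherwise set
$x^{k+1}=x^k$.

\medskip

The relation $F(u^k)\prec F(x^k)$ never holds, so a suitable $\omega$
always exists. Clearly $F(x^{k+1})\preceq F(x^k)$. As in \cite{BBBC},
let
\[
T:=\{x\in C:F(x)\preceq F(x^k)\mbox{ for all }k\}.
\]
For continuous $F$, this set contains every accumulation point of
$(x^k)$. Thus $T\neq\varnothing$ is necessary for convergence, and it
holds if $C$ is bounded.

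\begin{thm}\label{free}
Let $F$ be continuous and $K$--quasiconvex.
\begin{itemize}
\item[i)] If $\sum t_k=\infty$, $\sum t_k^2<\infty$ and
$T\neq\varnothing$, then $(x^k)$ converges to a weakly efficient
point.
\item[ii)] If $F\in\mathcal F_n$, $C=B(0,1)$, $t_k\equiv\varepsilon$
and $N\geq4\varepsilon^{-2}$, then $x^N$ is $\varepsilon$-weakly
efficient, that is, no $x\in C$ satisfies
$F(x)\prec F(x^N)-\varepsilon\ee$.
\end{itemize}
\end{thm}
\begin{proof}
If $\bar x\in C$ and $F\prec F(x^k)$ on $B(\bar x,r)$, then Lemma
\ref{step} gives
\begin{equation}\label{fejer}
\|u^{k+1}-\bar x\|^2\leq\|u^k-\bar x\|^2-2rt_k+t_k^2.
\end{equation}

(i) We first show that $x^k\to x^*$ for some $x^*\in T$. This is
clear if the record changes finitely often. Otherwise, each
$\bar x\in T$ satisfies $F(\bar x)\prec F(x^k)$ for all $k$. By
\eqref{fejer} with $r=0$, the sequence $\|u^k-\bar x\|$ then
converges. The successive records form a subsequence of $(u^k)$, so
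they have an accumulation point $x^*$, which lies in $T$. Taking
$\bar x=x^*$, we get $u^k\to x^*$ and hence $x^k\to x^*$.

Suppose that $F(\bar x)\prec F(x^*)$ for some $\bar x\in C$. By
continuity, \eqref{fejer} holds for all $k$ with a fixed $r>0$.
Summing over $k$ contradicts the assumptions on $(t_k)$.

(ii) If $\bar x\in C$ and $F(\bar x)\prec F(x^N)-\varepsilon\ee$,
then \eqref{fejer} holds with $r=\varepsilon$ for $k=0,\ldots,N$.
Summing gives $(N+1)\varepsilon^2\leq4$, a contradiction.
\end{proof}

From now on $C=B(0,1)$, $F\in\mathcal F_n$ and
$0<\varepsilon\leq1/2$. The remaining algorithms rest on the
following standard test.

\begin{lem}\label{test}
Let $y\in\RR^m$ and $0<\rho\leq1$. With
$O(\min\{\rho^{-2},n\log(4/\rho)\})$ calls, one can either find
$x\in C$ with $F(x)\preceq y+\rho\ee$, or conclude that no
$\bar x\in C$ satisfies $F(\bar x)\preceq y$. The implied constant is
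absolute.
\end{lem}
\begin{proof}
If a trial point $u\in C$ does not satisfy $F(u)\preceq y+\rho\ee$,
choose $\omega\in G$ with $f_\omega(u)>\langle\omega,y\rangle+\rho$,
and a quasi-subgradient $g$ of $f_\omega$ at $u$. If $\bar x$ exists,
then $f_\omega<f_\omega(u)$ on $B(\bar x,\rho)$. In that case, by
Lemma \ref{step}, the iteration $u\mapsto P_C(u-\rho g)$ started at
$0$ has at most $\rho^{-2}$ unsuccessful trials.

Alternatively, start from $P=C$, take $u$ to be the centroid of $P$,
and replace $P$ by $\{x\in P:\langle g,x-u\rangle\leq0\}$. A cut
through the centroid keeps at most $2/3$ of the volume
\cite{Grunbaum}. If $\bar x$ exists, then $P$ always contains
$\bar x+(\rho/2)(C-\bar x)$. So the number $k$ of unsuccessful trials
satisfies $(2/3)^k\geq(\rho/2)^n$.
\end{proof}

Weighted sums are often used because they yield efficient points, and
not only weakly efficient ones. An approximate form of this property
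can be obtained with an exponent that does not depend on $m$.

\begin{propn}\label{efficient}
Let $K=\RR^m_+$. With $O(m^4\varepsilon^{-3})$ calls one can find
$x\in C$ such that $F(\bar x)\preceq F(x)-\varepsilon e_i$ holds for
no $\bar x\in C$ and no $i$.
\end{propn}
\begin{proof}
Start at $x=0$. For $i=1,\ldots,m$, run the test with
$y=F(x)-\varepsilon e_i$ and $\rho=\varepsilon/(2m)$. If a point is
found, replace $x$ by it and start again. Each replacement lowers
$\sum_iF_i$ by at least $\varepsilon/2$, so there are at most
$2m/\varepsilon$ replacements.
\end{proof}

We now turn to the scalarized problem. Its cost depends on how many
translates of $-K$ are needed to approximate a level set of $s$. Let
$d\geq0$ be an integer.

\medskip

\noindent{\bf Assumption 1.} There is $A>0$ with the following
property. For all $y^0\in\RR^m$, $\tau\in\RR$ and $\rho\in(0,1]$,
there is a set $Y\subset\{s\leq\tau\}$ of at most $A\rho^{-d}$ points
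such that every $y$ with $s(y)\leq\tau$ and $\|y-y^0\|_\ee\leq1$
satisfies $y\preceq y'+\rho\ee$ for some $y'\in Y$.

\medskip

Every scalarization satisfies Assumption 1 with $d=m-1$. Indeed,
cover the compact set of such points $y$ by $O(\rho^{-(m-1)})$
nonempty compact subsets whose orthogonal projections onto
$\ee^\perp$ have $\|\cdot\|_\ee$-diameter at most $\rho$. In each
subset, choose a point $y'$ that maximizes $\langle\ee,\cdot\rangle$.

Write $\Lambda_d:=\log(1/\varepsilon)$ for $d\geq1$, and
$\Lambda_0:=\log^2(1/\varepsilon)$. The next result is a multiscale
form of the grid method of \cite{MS,PY}.

\begin{propn}\label{upper}
Under Assumption 1, a deterministic method minimizes $s\circ F$ on
$C$ to accuracy $\varepsilon$ with
$O(\varepsilon^{-d}\min\{n\Lambda_d,\varepsilon^{-2}\})$ calls. The
implied constant depends only on $A$ and $d$.
\end{propn}
\begin{proof}
Let $\Delta_j=(3/4)^j$. At stage $j$ we have a number $\ell$ and a
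point $x\in C$ with
\[
\ell\leq\min_Cs\circ F\leq s(F(x))\leq\ell+\Delta_j.
\]
For $j=0$, take $x=0$ and $\ell=s(F(0))-1$. Let $Y$ be the set given
by Assumption 1 for $y^0=F(0)$, $\tau=\ell+\Delta_j/2$ and
$\rho=\Delta_j/8$. Apply Lemma \ref{test} to $y'+\rho\ee$ for each
$y'\in Y$. If a point is found, the value of $s\circ F$ there is at
most $\tau+2\rho=\ell+\Delta_{j+1}$, and this point replaces $x$.
Otherwise $\min_Cs\circ F>\tau$, and we replace $\ell$ by
$\ell+\Delta_j/4$. In both cases we have reached stage $j+1$. Stage
$j$ costs
\[
O\big(\Delta_j^{-d}\min\{\Delta_j^{-2},n\log(32/\Delta_j)\}\big)
\]
calls. Summing over the stages with $\Delta_j>\varepsilon$ gives the
result.
\end{proof}

\section{Complexity analysis}\label{compl}

In this section $K=\RR^m_+$. Given a scalarization $s$, a point
$q\in\RR^m$ and $\tau\in\RR$, put
\[
D(q,\tau):=\{y\in\RR^m:y\preceq q,\ s(y)\leq\tau\}.
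\]
By continuity, every maximal point $w\neq q$ of $D(q,\tau)$ satisfies
$s(w)=\tau$. The lower bound needs many maximal points whose
trade-offs are bounded, in the spirit of Geoffrion \cite{Geoffrion}.

\medskip

\noindent{\bf Assumption 2.} There are $q$, $\tau$, constants
$M\geq1$ and $a>0$, and a bounded set
$E\subset D(q,\tau)\cap\{s=\tau\}$ such that:
\begin{itemize}
\item[a)] $\|(y-w)_+\|_1\leq M\|(w-y)_+\|_1$ for all $w\in E$ and
$y\in D(q,\tau)$;
\item[b)] $s(w-r\ee)\leq\tau-r/M$ for all $w\in E$ and
$0\leq r\leq1/M$;
\item[c)] for each $\rho\in(0,1]$, $E$ contains at least
$a\rho^{-d}$ points at mutual $\|\cdot\|_\infty$-distance at least
$\rho$.
\end{itemize}

We shall attach an independent search problem to each of many points
$w\in E$. Only one of these problems leads below the level $\tau$,
and a method has to solve a problem in order to learn whether it is
that one.

\subsection{The hard functions}

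It is convenient to work in large units and rescale at the end. Given
$M\geq1$, put
\[
\lambda:=3M+2,\qquad Z:=10\lambda m+5,
\]
and take $\nu$ and $H$ from Lemma \ref{helix}. Let $N\geq4$ and
$1\leq k\leq N^2$ be integers, and let $R:=2ZN$. Let $D\subset\RR^m$
satisfy $D-\RR^m_+=D$. Let $W\subset[2,N]^m$ be a nonempty finite set
whose points are at mutual $\|\cdot\|_\infty$-distance at least $2Z$,
and assume that
\begin{equation}\label{trade}
\|(y-w)_+\|_1\leq M\|(w-y)_+\|_1
\quad\mbox{for all }w\in W\mbox{ and }y\in D\mbox{ with }y\preceq N\ee.
\end{equation}

For $t,l\in\{0,\ldots,N\}$, define affine functions on
$\RR\times\RR^\nu$, and points of this space, by
\begin{align*}
a_t(v,u)&:=v-(1+\lambda)t-2\lambda N^{-1/2}\langle H(t),u\rangle
+\lambda\|H(t)\|^2,\\
p_l&:=\big((1+\lambda)l+\lambda\|H(l)\|^2,\ N^{1/2}H(l)\big).
\end{align*}
Then $\|\nabla a_t\|\leq1+2\lambda$, $\|p_l\|\leq(2+2\lambda)N$, and
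\[
a_t(p_l)=(1+\lambda)(l-t)+\lambda\|H(l)-H(t)\|^2.
\]
Lemma \ref{helix} therefore gives
\begin{equation}\label{kernel}
\begin{aligned}
-2(t-l)&\leq a_t(p_l)\leq-(t-l)&&\mbox{if }t\geq l,\\
2\lambda(l-t)&\leq a_t(p_l)\leq(1+2\lambda)N&&\mbox{if }t<l.
\end{aligned}
\end{equation}
The gap between the slopes $2$ and $2\lambda$ will keep the search
problems apart. We also set $a_{N+1}:=0$.

The variable is
\[
x=(x_1,\ldots,x_m,z,\zeta)\in(\RR^{1+\nu})^m\times\RR^k\times\RR.
\]
Call $\mathbf t=(t_1,\ldots,t_m)\in\{0,\ldots,N+1\}^m$
\emph{admissible} if $\mathbf t-2\ee\in D$. For such $\mathbf t$, fix
a point $c(\mathbf t)\in W$ nearest to $\mathbf t-2\ee$ in the norm
$\|\cdot\|_1$, and put
\[
A_{\mathbf t}(x):=\sum_{i=1}^ma_{t_i}(x_i).
\]

An \emph{item} is a pair $(c,j)\in W\times\{1,\ldots,k\}$. Each item
carries a sign $\sigma_{cj}\in\{-1,1\}$ and a number
$\xi_{cj}\in[2,3]$. All of these are independent and uniformly
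distributed. Hiding signs in a maximum of affine functions goes back
to \cite{NY}, and random perturbations were used in \cite{BGP} to
handle arbitrary local oracles.

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$, and let
\[
\theta_t(r):=r+(1+2\lambda)N\chi(r-t).
\]
For each $i\in\{1,\ldots,m\}$ consider the following pieces
$(b,\theta)$, where $\theta$ is the identity unless stated otherwise.
\begin{itemize}
\item \emph{Level pieces:} $b=-1+\zeta/R$; and, for $t=0,\ldots,N$,
\[
b=t+a_t(x_i)+\zeta/R,\qquad\theta=\theta_t.
\]
\item \emph{Floor pieces of $c\in W$:} for each admissible
$\mathbf t$ with $c(\mathbf t)=c$,
\[
b=c_i-A_{\mathbf t}(x)+1+\zeta/R.
\]
\item \emph{Pieces of the item $(c,j)$:} for each admissible
$\mathbf t$ with $c(\mathbf t)=c$,
\[
b=c_i-A_{\mathbf t}(x)+\sigma_{cj}z_j+\xi_{cj}+\zeta/R.
\]
\end{itemize}
Let $I:=k|W|$ be the number of items, and let $\mu:=1/(2I^3)$. Denote
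by $\Phi_i$ the smooth maximum of all these pieces, and put
$\Phi=(\Phi_1,\ldots,\Phi_m)$. For $w\in W$, define $\Phi^w$ in the
same way after deleting the floor pieces of $w$.

\begin{lem}\label{geometry}
The following hold for all values of $\sigma$ and $\xi$.
\begin{itemize}
\item[i)] The components of $\Phi$ and $\Phi^w$ are $C^\infty$,
quasiconvex and $Z$-Lipschitz, and their gradients never vanish.
\item[ii)] If $\|x\|\leq R$ and $\Phi(x)\in D$, then
$c\preceq\Phi(x)$ for some $c\in W$.
\item[iii)] For each $w\in W$ there is $x^w$ with $\|x^w\|\leq R$ and
$\Phi^w(x^w)\preceq w-\ee$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Every piece satisfies $\|\nabla b\|\leq m(1+2\lambda)+2\leq Z$
and $\partial b/\partial\zeta>0$. Apply Lemma \ref{smooth}.

(ii) Let $t_i$ be the least $t\in\{0,\ldots,N+1\}$ with
$a_t(x_i)\leq0$. We claim that $\Phi_i(x)\geq t_i-2$. Note that
$\zeta/R\geq-1$. If $t_i=0$, the first level piece gives the claim.
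If $t_i\geq1$, the level piece of index $t_i-1$ has
$b(x)>t_i-2=\theta_{t_i-1}(t_i-2)$, and the claim follows again.

Hence $\mathbf t-2\ee\preceq\Phi(x)$, so $\mathbf t$ is admissible.
Since $A_{\mathbf t}(x)\leq0$, the floor pieces indexed by
$\mathbf t$ give $c(\mathbf t)\preceq\Phi(x)$.

(iii) Let $l_i:=\lfloor w_i\rfloor-2\in\{0,\ldots,N\}$. Define $x^w$
by $x_i=p_{l_i}$, $z_j=-Z\sigma_{wj}$ and $\zeta=0$. Then
\[
\|x^w\|\leq m(2+2\lambda)N+Z\sqrt k\leq R.
\]
Since $\mu\leq1$, it suffices to prove that every piece of $\Phi^w_i$
has value at most $w_i-2$ at $x^w$.

The first level piece has value $-1$. By \eqref{kernel}, the level
piece of index $t\geq l_i$ has $b\leq l_i=\theta_t(l_i)$, and the one
of index $t<l_i$ has $b\leq\theta_t(t+1)$. In both cases its value is
at most $l_i\leq w_i-2$.

Now let $\mathbf t$ be admissible, and write $y=\mathbf t-2\ee$ and
$c=c(\mathbf t)$. The function
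$\kappa(r):=2\lambda r_+-2(-r)_+$ is nondecreasing and
$2\lambda$-Lipschitz. By \eqref{kernel},
$a_{t_i}(p_{l_i})\geq\kappa(l_i-t_i)$, and this also holds when
$t_i=N+1$. As $l_i-t_i\geq w_i-y_i-5$, we obtain
\begin{align*}
A_{\mathbf t}(x^w)
&\geq2\lambda\|(w-y)_+\|_1-2\|(y-w)_+\|_1-10\lambda m\\
&\geq4\|w-y\|_1-10\lambda m\\
&\geq2\|c-w\|_1-10\lambda m.
\end{align*}
The second inequality uses \eqref{trade} and $2\lambda=6M+4$. The
third uses $\|c-y\|_1\leq\|w-y\|_1$. Consequently
\[
c_i-A_{\mathbf t}(x^w)\leq w_i-\|c-w\|_1+Z-5.
\]
If $c=w$, there is no floor piece, and
$\sigma_{wj}z_j+\xi_{wj}\leq3-Z$. If $c\neq w$, then
$\|c-w\|_1\geq2Z$ and $\max\{1,\sigma_{cj}z_j+\xi_{cj}\}\leq Z+3$. In
both cases the pieces indexed by $\mathbf t$ have value at most
$w_i-2$.
\end{proof}

\subsection{The lower bound}

An oracle is \emph{local} if its answer at $x$ is determined by the
germ of the function at $x$. It may, for instance, return all
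derivatives. By Lemma \ref{geometry}(i), the oracle of Section
\ref{prelim} is local on the functions just constructed.

\begin{lem}\label{information}
Let a deterministic method query a local oracle at $S$ points. Choose
$w\in W$ uniformly and independently of $(\sigma,\xi)$. With
probability at least $1-4mS/I$, the method queries the same points
for $\Phi^w$ as for $\Phi$, and the two functions agree near each of
these points.
\end{lem}
\begin{proof}
We may assume that the oracle returns the whole germ, and that the
method makes $S$ queries whatever the answers are. Consider its run
on $\Phi$. Say that an item is \emph{seen} if one of its pieces is
visible, in some component, at some query. Say that $c\in W$ is
\emph{opened} if the same is true of one of its floor pieces. By
Lemma \ref{smooth}(iii) and induction on the queries, the stated
event occurs whenever $w$ is not opened.

\smallskip

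\noindent\emph{Step 1: the expected number of items seen is at most
$2mS$.} Say that two distinct items \emph{collide} if they are first
seen at the same query and are visible there in the same component.
Fix two items $\alpha,\alpha'$ and condition on the data of all the
others. Deleting the pieces of $\alpha$ and $\alpha'$ produces a run
with fixed queries $x^1,\ldots,x^S$. By Lemma \ref{smooth}(iii), the
actual run has the same queries, up to and including the first one at
which $\alpha$ or $\alpha'$ is seen.

Thus a collision implies that, at some $x^r$ and in some component
$i$, the largest value of a piece of $\alpha$ and the largest value
of a piece of $\alpha'$ differ by at most $\mu$. The former is
$\xi_\alpha$ plus a quantity that does not depend on $\xi_\alpha$,
and the latter does not depend on $\xi_\alpha$. For given $r$ and
$i$, this event has probability at most $2\mu$. Summing over $r$, $i$
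and the pairs of items, some collision occurs with probability at
most $mSI^2\mu$.

Without collisions, at most $m$ new items are seen at each query. So
the expected number of items seen is at most $mS+mSI^3\mu\leq2mS$.

\smallskip

\noindent\emph{Step 2: for each item $(c,j)$,}
\begin{equation}\label{open}
\Pr[c\mbox{ is opened}]\leq2\Pr[(c,j)\mbox{ is seen}].
\end{equation}
Condition on the data of all other items, and consider the run
obtained by deleting the pieces of $(c,j)$. Call it the reduced run.
Let $V$ be the set of values of $(\sigma_{cj},\xi_{cj})$ for which a
piece of $(c,j)$ would be visible at one of its queries if these
pieces were restored. By Lemma \ref{smooth}(iii), the item is seen in
the actual run if and only if $(\sigma_{cj},\xi_{cj})\in V$. Outside
$V$, the two runs coincide and open the same points of $W$.

If the reduced run does not open $c$, then the actual run can open
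$c$ only on $V$. Suppose that the reduced run opens $c$ at a query
$x$, through a floor piece indexed by $\mathbf t$. Whenever
$\sigma_{cj}z_j\geq0$, the piece of $(c,j)$ with the same $\mathbf t$
and in the same component exceeds this floor piece at $x$ by at least
$1>\mu$. The maximum in that component is then attained by a piece of
$(c,j)$. So $V$ has probability at least $1/2$. In both cases
\eqref{open} holds conditionally, and hence it holds.

\smallskip

Summing \eqref{open} over all items and using Step 1, we see that the
expected number of opened points is at most $4mS/k$. Therefore $w$ is
opened with probability at most $4mS/(k|W|)$.
\end{proof}

\begin{propn}\label{lower}
Under Assumption 2, there are $c_1,n_0,\varepsilon_0>0$ such that
\[
Q_s(n,\varepsilon)\geq c_1\,\varepsilon^{-d}\min\{n,\varepsilon^{-2}\}
\qquad\mbox{for all }n\geq n_0\mbox{ and }0<\varepsilon\leq\varepsilon_0.
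\]
The bound remains valid for every local oracle, even if the
components of $F$ are required to be $C^\infty$ with nonvanishing
gradients.
\end{propn}
\begin{proof}
Take $M$ from Assumption 2 and define $\lambda$, $Z$ and $\nu$ as
above. Put
\[
\beta:=2M\varepsilon,\qquad
N:=\Big\lfloor\frac1{2Z^2\beta}\Big\rfloor,\qquad
k:=\min\{N^2,\ n-m(\nu+1)-1\}.
\]
For small $\varepsilon_0$ and large $n_0$ we have $\beta\leq1/M$,
$2Z\beta\leq1$, $N\geq4$, $(N-2)\beta\geq1/(8Z^2)$ and
$k\geq\min\{N^2,n/2\}\geq16m$.

Tile $q-\RR^m_+$ by cubes of side $(N-2)\beta$. The number of cubes
that meet $E$ is bounded independently of $\varepsilon$. By (c) with
$\rho=2Z\beta$, one cube contains a set $E'\subset E$ of at least
$a'\varepsilon^{-d}$ points at mutual distance at least $2Z\beta$,
where $a'>0$ does not depend on $\varepsilon$. Write this cube as
$y^0+\beta[2,N]^m$, and set
\[
W:=(E'-y^0)/\beta,\qquad D:=\{y:s(y^0+\beta y)\leq\tau\}.
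\]
Since $y^0+\beta N\ee\preceq q$, condition (a) gives \eqref{trade}.
Construct $\Phi$ and $\Phi^w$ from these data, adding unused
variables if necessary to reach dimension $n$. Define
\[
F(x):=y^0+\beta\Phi(Rx),\qquad F^w(x):=y^0+\beta\Phi^w(Rx).
\]
These functions belong to $\mathcal F_n$, because
$\beta ZR=2Z^2\beta N\leq1$. As $s=\tau$ on $E'$, Lemma
\ref{geometry}(ii) shows that $s\circ F\geq\tau$ on $C$. On the other
hand, Lemma \ref{geometry}(iii) and (b) give
\[
\min_Cs\circ F^w\leq\tau-\beta/M=\tau-2\varepsilon.
\]

Consider a method that makes at most $Q$ calls, and count its output
as one more query. If $F^w$ and $F$ agree at the output, then the
method fails on $F^w$. Apply Lemma \ref{information} for each value
of the internal randomness of the method. The probability of success,
averaged over $(\sigma,\xi,w)$, is at most $4m(Q+1)/I$. If it is at
least $1/2$, then $Q+1\geq I/(8m)\geq2$. Hence
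$Q\geq k|W|/(16m)$, which is the required bound.
\end{proof}

We can now prove the main result. We say that $s$ is \emph{strongly
increasing} on a cube with nonempty interior if there is $\alpha>0$
such that $s(y+re_i)\geq s(y)+\alpha r$ for every $i$, whenever
$r\geq0$ and both points lie in the cube.

\begin{thm}\label{main}
Let $K=\RR^m_+$ and let $s$ be a scalarization. There are positive
constants $c_1,c_2,n_0,\varepsilon_0$, depending only on $m$ and $s$,
such that the following hold for $n\geq n_0$ and
$0<\varepsilon\leq\varepsilon_0$.
\begin{itemize}
\item[i)] If $s$ is strongly increasing on some cube, then, with
$d=m-1$,
\begin{equation}\label{sharp}
c_1\,\varepsilon^{-d}\min\{n,\varepsilon^{-2}\}
\leq Q_s(n,\varepsilon)\leq
c_2\,\varepsilon^{-d}\min\{n\Lambda_d,\varepsilon^{-2}\}.
\end{equation}
In particular, $Q_s(n,\varepsilon)=\Theta(\varepsilon^{-(m+1)})$ for
$n\geq\varepsilon^{-2}$.
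\item[ii)] If $s(y)=\max_{1\leq j\leq p}(\langle\omega^j,y\rangle+b_j)$
with $\omega^j\in\RR^m_+\setminus\{0\}$, then \eqref{sharp} holds
with $d$ equal to the largest dimension of a bounded face of a
polyhedron $D(q,\tau)$, over all $q$ and $\tau$.
\item[iii)] Let $s$ be convex. If $s$ is of Chebyshev type, meaning
that $s(y\vee y')=\max\{s(y),s(y')\}$ for all $y,y'$, then
$Q_s(n,\varepsilon)\leq c_2\varepsilon^{-2}$. Otherwise
$Q_s(n,\varepsilon)\geq c_1\varepsilon^{-1}\min\{n,\varepsilon^{-2}\}$.
\end{itemize}
The upper bounds are attained by deterministic methods. The lower
bounds also hold for every local oracle and for $C^\infty$ objectives
with nonvanishing gradients.
\end{thm}
\begin{proof}
By Propositions \ref{upper} and \ref{lower}, it suffices to verify
Assumptions 1 and 2 with the appropriate $d$. Note that (a) and (b)
remain true when $M$ is increased.

(i) Assumption 1 always holds with $d=m-1$. Let the cube be
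$y^0+[-2h,2h]^m$. Take $q=y^0+2h\ee$, $\tau=s(y^0)$ and
\[
E=\{w\in y^0+[-h,h]^m:s(w)=\tau\}.
\]
For $w\in E$ and $y\in D(q,\tau)$, the point $y\vee w$ lies in the
cube. Therefore
\[
\tau+\alpha\|(y-w)_+\|_1\leq s(y\vee w)
\leq s(y)+\|(w-y)_+\|_\infty\leq\tau+\|(w-y)_+\|_1,
\]
which gives (a). Condition (b) follows directly from the strong
increase. For all small $v\in\ee^\perp$ we have
$s(y^0+v-h\ee/2)<\tau<s(y^0+v+h\ee/2)$. So the orthogonal projection
of $E$ onto $\ee^\perp$ has nonempty interior in $\ee^\perp$, which
gives (c) with $d=m-1$.

(ii) The polyhedron $D(q,\tau)$ has recession cone $-\RR^m_+$, and it
has at most $2^{m+p}$ faces. A maximal point cannot lie in the
relative interior of an unbounded face, since it could then be moved
against a recession direction of that face. Thus all maximal points
lie in bounded faces. Given $y^0$, take $q=y^0+\ee$. Every point of
$D(q,\tau)$ in the cube $y^0+[-1,1]^m$ lies below a maximal point in
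the same cube. Taking $\rho$-nets of the intersections of the bounded
faces with this cube, we obtain Assumption 1.

Condition (b) holds at every point of $\{s=\tau\}$, because
$s(y-r\ee)\leq s(y)-r\min_j\|\omega^j\|_1$ for $r\geq0$. If $d=0$,
take any $q$, $\tau=s(q)$ and $E=\{q\}$. If $d\geq1$, let $E$ be a
bounded $d$-dimensional face of some $D(q,\tau)$, with the point $q$
removed. Then (c) holds. The face is the set of maximizers of some
$\langle\omega,\cdot\rangle$, and its boundedness forces all
$\omega_i>0$. So its points are maximal, and $s=\tau$ on $E$. The
inequality $\langle\omega,y-w\rangle\leq0$ gives (a) with
$M=\max_i\omega_i/\min_i\omega_i$.

(iii) Suppose that $s$ is of Chebyshev type. The componentwise
supremum of a nonempty compact subset of $\{s\leq\tau\}$ is the
maximum of $m$ of its points, so it belongs to $\{s\leq\tau\}$. Hence
Assumption 1 holds with $d=0$.

Otherwise, choose $y$, $y'$ and $\tau$ with
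$\max\{s(y),s(y')\}<\tau<s(q)$, where $q=y\vee y'$. For
$\omega\succ0$, let $E_\omega$ be the set of maximizers of
$\langle\omega,\cdot\rangle$ on $D(q,\tau)$. It is nonempty, compact
and convex. If all the sets $E_\omega$ were equal to one singleton
$\{w\}$, then letting $\omega\to e_i$ for each $i$ would give
$w\succeq y\vee y'=q$. This is impossible, as $s(q)>\tau$.

So there are $\omega',\omega''\succ0$ for which
$E:=\bigcup_{\omega\in[\omega',\omega'']}E_\omega$ has at least two
points. On this segment the map $\omega\mapsto E_\omega$ has compact
graph and connected values. Hence $E$ is compact and connected, and
(c) holds with $d=1$. As in (ii), $s=\tau$ on $E$ and (a) holds.
Finally, choose $r_0>0$ such that $w-r_0\ee\preceq y$ for all
$w\in E$. Convexity gives
$s(w-r\ee)\leq\tau-(r/r_0)(\tau-s(y))$ for $0\leq r\leq r_0$, which
is (b).
\end{proof}

The theorem also determines the cost of the whole frontier. Call
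$X\subset C$ an \emph{$\varepsilon$-frontier} if for each $x\in C$
there is $x'\in X$ with $F(x')\preceq F(x)+\varepsilon\ee$.

\begin{cor}
Let $K=\RR^m_+$ with $m$ fixed, let $\varepsilon$ be small, and let
$n\geq\varepsilon^{-2}$. The number of calls needed to find, for
every $F\in\mathcal F_n$, an $\varepsilon$-frontier made of queried
points is $\Theta(\varepsilon^{-(m+1)})$.
\end{cor}
\begin{proof}
The best point of an $\varepsilon$-frontier minimizes
$m^{-1}\sum_iF_i$ to accuracy $\varepsilon$, so Theorem \ref{main}(i)
gives the lower bound.

For the upper bound, project $F(0)+[-1,1]^m$ onto $\ee^\perp$ and
take an $\varepsilon/4$-net of the image with
$O(\varepsilon^{-(m-1)})$ points. For each point $v$ of the net, find
a minimizer $x_v$ of $\varphi(F(\cdot)-v)$ to accuracy
$\varepsilon/2$. By Proposition \ref{upper} with $d=0$ and $A=1$,
this takes $O(\varepsilon^{-2})$ calls. Given $x\in C$, there are $v$
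and $r$ with $\|F(x)-v-r\ee\|_\infty\leq\varepsilon/4$. Then
$F(x_v)\preceq v+(r+3\varepsilon/4)\ee\preceq F(x)+\varepsilon\ee$.
\end{proof}

The following example applies Theorem \ref{main} to the usual
scalarizations, each divided by its Lipschitz constant.

\begin{exa}
Let $n\geq\varepsilon^{-2}$. The Chebyshev function
$\max_i\omega_i(y_i-\bar y_i)$, with $\omega\succ0$, has $d=0$ and
complexity $\Theta(\varepsilon^{-2})$. Adding the customary term
$\delta\sum_iy_i$, with any fixed $\delta>0$, raises the complexity
to $\Theta(\varepsilon^{-(m+1)})$. The functions
$\log\sum_i\exp(y_i)$ and $\|(y-\bar y)_+\|_p$, with
$1\leq p<\infty$, also have complexity
$\Theta(\varepsilon^{-(m+1)})$.

Now let $s$ be the mean of the $r$ largest coordinates. At a maximal
point $w\neq q$ of $D(q,\tau)$, these coordinates have mean $\tau$.
Each remaining coordinate $w_j$ equals the minimum of $q_j$ and the
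$r$th largest coordinate. Conversely, all points of $D(q,\tau)$ of
this form are maximal. Hence $d=r-1$, and the complexity is
$\Theta(\varepsilon^{-(r+1)})$. So every integer exponent from $2$ to
$m+1$ occurs.
\end{exa}

\section{Final Remarks}\label{final}

The results give a quantitative justification for avoiding weighted
sums, as proposed in \cite{BBBC}. For $m$ Lipschitz quasiconvex
objectives in high dimension, an approximately weakly efficient point
costs $O(\varepsilon^{-2})$ calls, and an approximately efficient
point in the sense of Proposition \ref{efficient} costs
$O(m^4\varepsilon^{-3})$. A single positively weighted sum costs
$\Theta(\varepsilon^{-(m+1)})$, as much as the whole frontier. Among
convex scalarizations, only those of Chebyshev type keep the exponent
$2$.

Several questions remain open. Our lower bounds concern the cone
$\RR^m_+$, and for general cones we have proved only upper bounds.
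The two sides of \eqref{sharp} differ by up to a factor $\Lambda_d$
when $n<\varepsilon^{-2}$, and the lower bound does not cover
dimensions below $n_0$. Finally, the hard functions are smooth, but
we have no bound on their second derivatives that is uniform in
$\varepsilon$. It would be interesting to find the exact exponent for
objectives whose gradients have a prescribed Lipschitz constant.

\end{document}
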